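# Safe Decision Spaces and the Optimal Dynamic Competitive Ratio in Online CMDPs without Slater's Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online episodic constrained Markov decision processes with unknown transitions, bandit feedback, and stochastic or adversarial constraints. Stradi et al. (2025a) enforce such constraints through a moving decision space built without looking at the rewards. Under adversarial constraints, the fraction of the optimum that their space retains vanishes when Slater's condition fails. We determine how much can be retained.

Let $d$ be the number of state-action pairs and $\rho\ge0$ the standard Slater parameter. We construct decision spaces in which *every* sequence of choices has violation $\widetilde O(\mathrm{poly}(d)\sqrt T)$. At each episode, and for all reward functions at once, they offer an $\Omega(\rho+1/\sqrt d)$ fraction of the value of the best always-feasible policy. Under stochastic constraints they retain every feasible policy and control the positive violation.

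This ratio is optimal. No algorithm with polynomial guarantees does better against the dynamic optimum, beyond a constant factor, even if it knows all rewards in advance. For larger ratios $\alpha\le1/2$ at $\rho=0$, the optimal violation is $\exp(\widetilde\Theta(\alpha^2d))\sqrt T$, up to logarithmic factors.

## 1 Introduction

Constrained Markov decision processes (CMDPs) (Altman, 1999) model reinforcement learning under safety or resource requirements. In the online version, the costs defining these requirements are learned over $T$ episodes. If the costs are *stochastic*, regret and violation of order $\sqrt T$ are attainable (Efroni et al., 2020). If they are *adversarial*, no algorithm competes with the best policy that is feasible on average (Mannor et al., 2009). Best-of-both-worlds algorithms therefore aim at a fraction $\rho/(1+\rho)$ of an optimum, where $\rho$ is the Slater parameter (Stradi et al., 2025b).

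Stradi et al. (2025a), building on Bernasconi et al. (2024), removed Slater's condition from the stochastic guarantees. Their algorithm maintains a *moving decision space* and optimizes the rewards inside it. Their violation analysis uses only that the played point belongs to this space. The space can thus be handed to any reward maximizer, such as a planner that receives a new task in every episode.

Under adversarial constraints, however, their reward guarantee needs a strengthened Slater's condition. Some policy must have strictly negative cost at *every state-action pair it visits*. Call a policy *safe* if it satisfies the constraints in every episode. We address the following question.

> *Without Slater's condition, what fraction of the value of the safe policies can a decision space retain, if every way of playing inside it must have small violation?*

Appendix A discusses related work and the sources of our tools.

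### 1.1 Original Contributions

We show that the answer is $\Theta(1/\sqrt d)$, and $\Theta(\rho+1/\sqrt d)$ in general.

- **Upper bound.** Assuming only that a safe policy exists, Algorithm 1 attains this ratio with violation $\widetilde O(d^{3/2}\sqrt{LT})$, where $L$ is the episode length. Under stochastic constraints it has ratio $1$ and the same bound on positive violation.
- **Changing rewards.** If each reward function is announced before its episode, the ratio holds against the *dynamic* optimum, which selects the best safe policy anew in each episode. If rewards are hidden, it holds against switching baselines. The violation bound does not depend on how often the rewards change.
- **Lower bound.** The ratio is optimal among all algorithms, whether or not they use decision spaces. At $\rho=0$, a ratio $\alpha$ well above $1/\sqrt d$ multiplies the violation by $\exp(\Omega(\alpha^2d))$. We match this up to a factor $\ln(1/\alpha)$ in the exponent.
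- **The role of the strengthened condition.** With the standard Slater parameter, a decision space with ratio exactly $\rho/(1+\rho)$ has optimal violation $\widetilde\Theta(T^{2/3})$. Any fixed slack $\eta>0$ restores the $\sqrt T$ rate.

**Table 1.** Guarantees of the decision spaces. Here $\rho_{\rm pw}\le\rho$ is the strengthened parameter.

| | Stradi et al. (2025a) | Algorithm 1 | Best possible |
|---|---|---|---|
| Stochastic: ratio for safe policies | $1$ | $1$ | $1$ |
| Stochastic: positive violation | $\widetilde O(\sqrt T)$ | $\widetilde O(\sqrt T)$ | |
| Adversarial: violation | $\widetilde O(\sqrt T)$ | $\widetilde O(\sqrt T)$ | |
| Adversarial: ratio for all policies | $\frac{\rho_{\rm pw}}{1+\rho_{\rm pw}}$ | $\frac{\rho}{1+\rho+\eta}$ | $\frac{\rho}{1+\rho}$ |
| Adversarial: ratio for safe policies at $\rho=0$ | $0$ | $\Omega(1/\sqrt d)$ | $O(1/\sqrt d)$ |

For comparison, the average of the $d$ safe occupancy measures that maximize the individual coordinates earns a $1/d$ fraction of the dynamic optimum. Competing with the best *fixed* safe policy gives no more than this in general. Our improvement has a cost: the violation bound has a larger polynomial factor than the $L|X|\sqrt{|A|}$ of Stradi et al. (2025a).

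## 2 Preliminaries

### 2.1 Constrained Markov Decision Processes

The state space $X$ is partitioned into layers $X_0=\{x_0\},X_1,\dots,X_L=\{x_L\}$. The action set is $A$, and the unknown transition function $P$ leads from each layer to the next. There are $m$ constraints and $d=(|X|-1)|A|$ non-terminal state-action pairs, which we also index by $j\in[d]$.

The occupancy measure $q^{P,\pi}\in[0,1]^d$ of a policy $\pi$ lists the probabilities of visiting the pairs. We write $\Delta(M)$ for the set of these measures. Let $\Omega\supseteq\Delta(M)$ be the set of vectors whose restriction to each layer is a probability vector. For $z\in\Omega$, put $z(x)=\sum_az(x,a)$ and $\pi^z(a|x)=z(x,a)/z(x)$, taken uniform if $z(x)=0$. Vector inequalities are coordinatewise.

We separate the *learner*, which handles the constraints, from the *agent*, which is arbitrary.

**Protocol 1.** In each episode $t\in[T]$:

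1. The learner announces a compact convex decision space $\widehat\Delta_t\subseteq\Omega$. Its points are presented as finite mixtures $\sum_cp_cz_c$ of components $z_c\in\Omega$.
2. The agent selects one such mixture $\widehat q_t$.
3. The environment, knowing the history, selects $r_t\in[0,1]^d$ and a distribution of cost vectors $g_{t,1},\dots,g_{t,m}\in[-1,1]^d$, with means $\bar g_{t,i}$.
4. A component $z_t$ is drawn with probabilities $p_c$, and $\pi^{z_t}$ is run. The cost vectors are drawn independently of the component and the trajectory.
5. The trajectory is observed, together with the rewards and costs along it.

We write $\widetilde q_t=q^{P,\pi^{z_t}}$ for the occupancy measure of the drawn policy, and $q_t=\sum_cp_c\,q^{P,\pi^{z_c}}$ for that of the mixture.

In Protocol 1 the rewards are *hidden*. They are *announced* if $r_t$ is instead chosen and shown to the agent before step 2.

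### 2.2 Baseline for the Stochastic Setting

The constraints are stochastic if their distribution is the same in all episodes. In both settings, the safe set is
$$\Delta^\star=\{q\in\Delta(M):\bar g_{t,i}^\top q\le0\ \text{ for all }t,i\}.$$
**Our only assumption is $\Delta^\star\neq\emptyset$.**

For $\mathcal C\subseteq\Delta(M)$ and $S\in[T]$, define
$$\alpha\text{-}R_T^S(\mathcal C)=\alpha\max_{u_1,\dots,u_T\in\mathcal C}\sum_{t=1}^Tr_t^\top u_t-\sum_{t=1}^Tr_t^\top q_t,$$
where the maximum ranges over sequences with at most $S$ constant pieces. The usual stochastic regret has $\alpha=S=1$ and $\mathcal C=\Delta^\star$. The *dynamic $\alpha$-regret* has $S=T$ and $\mathcal C=\Delta^\star$.

### 2.3 Baseline for the Adversarial Setting

Adversarial constraints may have arbitrary distributions, including point masses. The standard Slater parameter is
$$\rho=\frac1L\max_{q\in\Delta(M)}\min_{t,i}\big(-\bar g_{t,i}^\top q\big)\in[0,1].$$
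The parameter $\rho_{\rm pw}$ of Stradi et al. (2025a) requires the margin at each visited pair, so $\rho_{\rm pw}\le\rho$. Their adversarial regret is $\alpha\text{-}R_T^1(\Delta(M))$.

We say that $\widehat\Delta$ **$\alpha$-covers** $\mathcal C$ if for every $q\in\mathcal C$ there is $\widehat q\in\widehat\Delta$ with $\widehat q\ge\alpha q$. For compact convex $\widehat\Delta$, the minimax theorem makes this equivalent to
$$\max_{\widehat q\in\widehat\Delta}r^\top\widehat q\ \ge\ \alpha\,r^\top q\qquad\text{for all }r\ge0,\ q\in\mathcal C.\tag{1}$$

### 2.4 Constraint Violation

The violation and the positive violation are
$$V_t=\max_i\sum_{s\le t}\bar g_{s,i}^\top q_s,\qquad \mathcal V_t=\max_i\sum_{s\le t}\big[\bar g_{s,i}^\top q_s\big]^+.$$
We use $\mathcal V_t$ in the stochastic setting only.

## 3 Algorithm

Pooled empirical costs can exclude safe policies under adversarial constraints. A safe policy may balance a positive cost at one pair against a negative cost at another, while the two estimates come from different episodes.

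This problem disappears if the policy is *frozen*. All pairs are then sampled at constant rates, so the empirical means estimate one time average of the costs. Every safe policy satisfies this averaged constraint. Our algorithm therefore covers the safe set with a few frozen points, called *anchors*, and replaces them rarely.

### 3.1 Initialization and Confidence Sets

The inputs are $T\ge2$, $\delta\in(0,1)$, an integer $k\ge1$ and $\eta\in(0,1]$. Put
$$\iota=\ln(16mdT^2/\delta),\qquad W_t=12|X|\sqrt{|A|t\iota}.$$
Let $n_t(x,a)$ count the visits before episode $t$. Let $\bar P_t$ and $\widehat g_{t,i}$ be the empirical transitions and costs, taken uniform and zero at unvisited pairs. For $x\in X_h$, define
$$\epsilon_t(x,a)=2\sqrt{\frac{|X_{h+1}|\,\iota}{\max\{1,n_t(x,a)\}}},\qquad w_t(x,a)=2\min\{1,\epsilon_t(x,a)\}.$$

Let $\mathcal P_t$ contain the transition functions $P'$ with $\|P'(\cdot|x,a)-\bar P_s(\cdot|x,a)\|_1\le\epsilon_s(x,a)$ for all pairs and all $s\le t$. The sets
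$$Q_t=\{q^{P',\pi}:P'\in\mathcal P_t,\ \pi\text{ a policy}\}$$
are nested polytopes. Indeed, they are projections of the polytopes in the variables $q(x,a,x')$ used by Rosenberg and Mansour (2019). The usual optimistic set is
$$O_t=\{z\in Q_t:\ \max\{-1,\widehat g_{t,i}-\epsilon_t\}^\top z\le0\ \text{ for all }i\}.$$

### 3.2 Anchors and Cuts

An anchor is a point $(z,\sigma)$ of $\Omega'=\Omega\times[0,1]$, where $\sigma$ is a conjectured safety margin of $z$. A *phase* is the period during which an anchor stays at one point.

After each episode in which an anchor is drawn, we compute visit counts $\nu$ and empirical costs $\widehat g_i$. These use **only the episodes of its current phase in which that anchor was drawn**. For each $i$, we then record the *cut*
$$\underline g_i^\top z+\sigma L\le0,\qquad \underline g_i(j)=\max\Big\{-1,\ \widehat g_i(j)-11\sqrt{\iota/\max\{1,\nu(j)\}}\Big\},\tag{2}$$
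viewed as an inequality in $(z,\sigma)$.

Let $K_t$ be the set of points of $Q_t\times[0,1]$ that satisfy all cuts recorded before episode $t$. Without Slater's condition $K_t$ may have no volume, so we enlarge it to
$$H_t=(1-1/T)K_t+(1/T)\Omega'\ \supseteq K_t.$$
The sets $H_t$ are nested.

Anchors are indexed by a set $\mathcal B$ of probability vectors on the $d+1$ coordinates of $\Omega'$. It consists of:

- the distributions on $[d]$ whose entries are multiples of $1/k$;
- the uniform distribution on $[d]$;
- the point mass on the coordinate $\sigma$.

Thus $|\mathcal B|\le N:=\binom{d+k-1}{k}+2$. The *$\beta$-barycenter* of $H\subseteq\Omega'$ is the mean of the distribution on $H$ with density proportional to
$$\varphi_\beta(y)=\prod_{j=1}^{d+1}y_j^{\,\beta_jd/\eta}.$$
Densities and volumes refer to the affine hull of $\Omega'$, whose dimension is $d-L+1\le d$.

**Proposition 3.1.** *Let $H\subseteq\Omega'$ be compact and convex with positive volume, and let $c$ be its $\beta$-barycenter. Then $c>0$, and every $y\in H$ satisfies*
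$$\sum_j\beta_j\,y_j/c_j\le1+\eta.$$

With $\eta=0$, this is the optimality condition for maximizing the weighted Nash welfare $\sum_j\beta_j\ln y_j$. The exact maximizer can be removed by a cut of negligible volume. The barycenter is almost as good, and removing it eliminates a constant fraction of the mass.

### 3.3 Decision Space Definition

Given the current anchors $(z_\beta,\sigma_\beta)$, we announce
$$\widehat\Delta_t=\Big\{\sum_\beta p_\beta z_\beta+p'z'+p''z''\ :\ z'\in O_t,\ \ z''\in Q_t,\ \ p''\le\sum_\beta p_\beta\sigma_\beta\Big\}.\tag{3}$$
The weights are nonnegative and sum to one. We call $z'$ the *optimistic* component and $z''$ the *free* component. We require $p'=0$ if $O_t$ is empty or the optimistic component has been disabled.

**Algorithm 1: Frozen Anchor Decision Space.** Place each anchor $\beta\in\mathcal B$ at the $\beta$-barycenter of $H_1$. For $t=1,\dots,T$:

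1. Move every anchor $\beta$ lying outside $H_t$ to the $\beta$-barycenter of $H_t$, starting a new phase.
2. Announce the space (3) and execute the agent's choice.
3. If an anchor was drawn, record its cuts (2).
4. For each $i$, sum the observed costs over all episodes in which the optimistic component was drawn. If some sum exceeds $3LW_t$, disable that component permanently.

If $K_t$ becomes empty, the algorithm continues arbitrarily. This does not happen on the event used in our analysis.

**Remark 3.2 (Running time).** Exact barycenters can be replaced by sample averages, computable in polynomial time by log-concave sampling (Lovász and Vempala, 2007). Membership in $H_t$ is a linear program, and $H_t$ contains a copy of $\Omega'$ scaled by $1/T$.

With high probability, polynomially many samples give an error of at most $\eta/10$ standard deviations in every direction. A one-dimensional log-concave density is at most the reciprocal of its standard deviation (ibid., Lemma 5.5). Hence the constant $1/e$ in the proof of Lemma B.1 drops by at most $1/10$. Also, each coordinate has mean at least half its standard deviation, so its estimate is at least $1-\eta/5$ times that mean. After rescaling $\eta$, only constants change. The running time is polynomial in $N,m,T,1/\eta$ and $\ln(1/\delta)$.

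## 4 Theoretical Results

Define
$$U_t=250\,d\,\iota\sqrt{NLt/\eta},\qquad \kappa=\frac{k}{k+d},\qquad \alpha_k=\frac{\max\{\kappa,\ \sqrt\kappa/3\}}{1+\eta}.$$
For $k=\eta=1$, we have $U_t=\widetilde O(d^{3/2}\sqrt{Lt})$ and $\alpha_1\ge1/(6\sqrt{d+1})$. For large $k$ and small $\eta$, the ratio $\alpha_k$ approaches $1$. Proofs are in Appendix B.

### 4.1 Stochastic Setting

**Theorem 4.1.** *Under stochastic constraints, for every agent, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\Delta^\star\subseteq\widehat\Delta_t\quad\text{and}\quad V_t\le\mathcal V_t\le U_t\qquad\text{for all }t\in[T].$$

Here the optimistic component is never disabled. An anchor has constant expected cost during a phase, so its violation bound involves no cancellation across episodes.

### 4.2 Adversarial Setting

**Theorem 4.2.** *Under adversarial constraints, for every agent, with probability at least $1-\delta$, the following hold for all $t\in[T]$:*

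1. $V_t\le U_t$;
2. $\widehat\Delta_t$ *covers $\Delta^\star$ with ratio $\alpha_k$;*
3. $\widehat\Delta_t$ *covers $\Delta(M)$ with ratio $\rho/(1+\rho+\eta)$.*

Each anchor has $O(d\ln T/\eta)$ phases, and a phase with $n$ draws contributes about $\sqrt{ndL}$ to the violation. For the second claim, consider how the reward of a safe policy is distributed over the pairs. An anchor whose index $\beta$ overlaps with this distribution earns a corresponding share of that reward.

Covering yields regret bounds as follows.

**Theorem 4.3.** *Let $(\alpha,\mathcal C)$ be $(\alpha_k,\Delta^\star)$, or $\big(\tfrac{\rho}{1+\rho+\eta},\Delta(M)\big)$, or, under stochastic constraints, $(1,\Delta^\star)$. Each statement below holds with probability at least $1-\delta$, simultaneously for these choices.*

1. *With announced rewards, the agent that maximizes $r_t^\top\widehat q$ over $\widehat\Delta_t$ has*
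$$\alpha\text{-}R_T^T(\mathcal C)=O\big(L|X|\sqrt{|A|T\iota}\big).$$
2. *With hidden rewards, for every $S$ there is an agent with*
$$\alpha\text{-}R_T^S(\mathcal C)=O\big(L|X|^2\sqrt{|A|T\iota}+\sqrt{SLdT\iota}\big).$$

For $S=1$, the second bound has the order obtained by Stradi et al. (2025a), now with the standard Slater parameter and slack $\eta$.

### 4.3 Lower Bounds

Our hard instances are *single-step*: $L=m=1$, there are $d$ actions, and all rewards and costs are deterministic and fixed in advance. A *$\theta$-design* is a family of sets $E_1,\dots,E_B$ of a common size $s\ge1$ with $|E_b\cap E_{b'}|\le\theta s$ for $b\ne b'$.

**Theorem 4.4.** *Let $\theta\in(0,1)$, and suppose there is a $\theta$-design of $B$ sets on at most $(d-1)/2$ points. Let $\rho\in[0,1]$ and*
$$\lambda=\min\Big\{\tfrac12,\ \tfrac14\sqrt{\theta B/T}\Big\},\qquad \alpha\ge10\theta+12\rho/\lambda.$$
*For every algorithm, even one given all rewards in advance, some single-step instance with Slater parameter at least $\rho$ has*
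$$\mathbb E\big[\alpha\text{-}R_T^T(\Delta^\star)\big]\ge\alpha T/8\qquad\text{or}\qquad\mathbb E[V_T]\ge\alpha\lambda T/24.$$

Call a ratio $\alpha(d,\rho)\le1$ *attainable* if, with announced rewards, some algorithm keeps both its expected dynamic $\alpha$-regret and its expected violation below $C(d+m)^CT^{1-c}$. Here $C,c>0$ are constants, and the bound must hold on all instances with Slater parameter at least $\rho$. We can now state the main result.

**Theorem 4.5.**

1. *The ratio $(\rho+d^{-1/2})/12$ is attainable, and every attainable ratio is $O(\rho+d^{-1/2})$.*
2. *At $\rho=0$, a ratio $\alpha(d)\le1/2$ is attainable if and only if $\alpha(d)=O(d^{-1/2})$.*
3. *Let $\rho=0$ and $C_0\sqrt{\ln d/d}\le\alpha\le1/2$, where $d\ge2$ and $C_0$ is a sufficiently large absolute constant. With announced rewards, dynamic $\alpha$-regret $O(L|X|\sqrt{|A|T\iota})$ is achievable with violation*
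$$e^{O(\alpha^2d\ln(1/\alpha))}\,\iota\sqrt T.$$
*Every algorithm whose expected dynamic $\alpha$-regret is always below $\alpha T/8$ has worst-case expected violation at least*
$$\min\big\{\alpha T/48,\ e^{\Omega(\alpha^2d)}\sqrt T\big\}.$$

For decision spaces, we can also identify the exact dependence on $\rho$.

**Theorem 4.6.** *Consider a learner that announces compact sets of action distributions in single-step instances. Suppose its covering guarantee holds at all episodes with probability at least $1-1/T$.*

1. *Suppose there is a $\theta$-design of $B\ge T$ sets on $d-1$ points, with $\theta\le1/2$. Put $a=\max\{\rho/(1+\rho),\theta\}$. If the learner covers $\Delta^\star$ with ratio $\alpha\ge a$ whenever the Slater parameter is at least $\rho$, then some agent and some such instance give*
$$\mathbb E[V_T]\ge(\alpha-a)T-2.$$
2. *Let $d=3$ and $T\ge10$. If on every instance the learner covers $\Delta(M)$ with ratio $\rho/(1+\rho)$, then some agent and instance give*
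$$\mathbb E[V_T]\ge T^{2/3}/48-1.$$

For fixed $\rho$ and large $d$, part 1 shows that safe policies are no easier to cover than arbitrary ones. Part 2 shows that the decision space guarantee of Stradi et al. (2025a) cannot hold with $\rho$ in place of $\rho_{\rm pw}$.

The exponent $2/3$ is tight. Replacing $\sigma_\beta$ by $(1+\eta)\sigma_\beta$ in (3) gives the exact ratio and adds at most $\eta LT$ to the violation. It then suffices to take $\eta=T^{-1/3}$.

## A Additional Related Works

### A.1 Online Learning with Constraints

Against a fixed, always-feasible comparator, $\widetilde O(\sqrt T)$ regret and violation are known without Slater's condition. This holds in online convex optimization (Sinha and Vaze, 2024; Yu et al., 2026a; Aggarwal, 2026) and in linear CMDPs with full feedback (Yu et al., 2026b).

For moving comparators, the bounds of Supantha and Sinha (2025) and Si Salem (2026) depend on a path length or variation. They become trivial when the task changes in every episode. Online allocation algorithms compete with a dynamic optimum, but they see the costs before acting and their ratio vanishes with the feasibility margin (Balseiro et al., 2023; Chiefari et al., 2026).

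Our model of adversarially chosen cost distributions follows Stradi et al. (2026). Restricting an arbitrary agent to enforce a known specification is called shielding (Alshiekh et al., 2018).

### A.2 Approximation of Convex Sets

For a *known, fixed* set, the threshold $\sqrt d$ is familiar from the sketching of valuations (Goemans et al., 2009; Badanidiyuru et al., 2012; Balcan et al., 2012). Lower bounds in that literature also use nearly disjoint sets. Barvinok (2014) approximates symmetric convex bodies within about $\sqrt{d/k}$ using about $\binom{d+k}{k}$ vertices. Gupta et al. (2025) study small portfolios for families of objectives.

Our set is unknown, shrinks adversarially, and is observed only through bandit feedback. We must therefore bound the number of points used over the entire run. We use the classical center-of-gravity method (see Bertsimas and Vempala, 2004) with Nash-welfare weights. The homothety argument in Proposition 3.1 is of the kind used for universal portfolios (Blum and Kalai, 1999).

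## B Omitted Proofs and Lemmas

In Sections B.1–B.4 we work on the event of Lemma C.1. We use at most $4mdT^2$ further tail bounds, each failing with probability at most $e^{-\iota}$. The total failure probability is therefore below $\delta$.

### B.1 Results on the Anchors

**Proof of Proposition 3.1.** Almost every point of $H$ has positive coordinates, so $c>0$. Write $D=d/\eta$, $\varphi=\varphi_\beta$ and $n=\dim\Omega'\le d$.

For $y\in H$ and $s\in(0,1)$, convexity gives $(1-s)H+sy\subseteq H$. Hence
$$\int_H\varphi(v)\,dv\ \ge\ (1-s)^n\int_H\varphi\big((1-s)v+sy\big)\,dv.$$
Let $v$ have density proportional to $\varphi$ on $H$. Divide by the left side, take logarithms, and apply Jensen's inequality:
$$0\ \ge\ n\ln(1-s)+D\sum_j\beta_j\,\mathbb E\ln\big(1-s+sy_j/v_j\big).$$

For $a>0$ and $b\ge0$, the function $v\mapsto\ln(a+b/v)$ is convex, since its second derivative is $v^{-2}-(v+b/a)^{-2}\ge0$. A second application of Jensen's inequality therefore lets us replace $v_j$ by $c_j$. Dividing by $s$ and letting $s\to0$ gives
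$$0\ge-n+D\Big(\sum_j\beta_jy_j/c_j-1\Big).$$
The claim follows from $n/D\le\eta$. ∎

**Lemma B.1.** *Let $q\in\Delta(M)$ and $\sigma\in[0,1]$ satisfy $\bar g_{t,i}^\top q\le-\sigma L$ for all $t,i$. Then $(q,\sigma)\in K_t$ for all $t$. Moreover, the total number of phases is at most $J=6Nd\iota/\eta$.*

**Proof.** We have $q\in Q_t$ by (E1). By (E3), each vector $\underline g_i$ in a cut is at most an average of vectors $\bar g_{t,i}$. Since $q\ge0$, the point $(q,\sigma)$ satisfies every cut. In particular, $K_t\neq\emptyset$.

Fix $\beta$, keep the notation $n,D$, and put $\mu_t=\int_{H_t}\varphi_\beta$. The set $H_t$ contains $(1-1/T)y+\Omega'/T$ for some $y\ge0$. The function $\varphi_\beta$ is nondecreasing in each coordinate and homogeneous of degree $D$. Thus
$$T^{-(n+D)}\int_{\Omega'}\varphi_\beta\ \le\ \mu_t\ \le\ \int_{\Omega'}\varphi_\beta.$$

We use Grünbaum's inequality: a halfspace containing the mean of a log-concave distribution has probability at least $1/e$ (Lovász and Vempala, 2007, Lemma 5.12). Suppose an anchor placed at time $s$ lies outside $H_t$. Some halfspace contains the anchor and misses $H_t$. Since $\varphi_\beta$ is log-concave, $\mu_t\le(1-1/e)\mu_s$.

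The anchor therefore moves at most
$$\frac{(n+D)\ln T}{\ln(e/(e-1))}\le\frac{5d\ln T}{\eta}$$
times. Add its initial phase and sum over $\beta$. ∎

### B.2 Results on the Decision Space

**Lemma B.2.** *For every probability vector $\omega$ on $[d]$, some $\beta\in\mathcal B$ satisfies*
$$F(\beta):=\Big(\sum_{j\le d}\sqrt{\omega_j\beta_j}\Big)^2\ \ge\ \max\{\kappa,\sqrt\kappa/3\}.$$

**Proof.** We use D'Hondt's apportionment rule. Select the $k$ largest numbers among $\omega_j/l$, for $j\in[d]$ and integers $l\ge1$. Let $s>0$ be the smallest selected number, and let $k_j$ count the selections from coordinate $j$. Then
$$\sum_jk_j=k,\qquad k_js\le\omega_j\le(k_j+1)s.$$
For $\beta_j=k_j/k$, the left inequality gives $F(\beta)\ge ks$. Summing the right inequality gives $1\le(k+d)s$, so $ks\ge\kappa$. We are done if $ks\ge\sqrt\kappa/3$.

Otherwise, $\kappa\le ks<\sqrt\kappa/3$. The coordinates with $k_j\ge1$ have total mass at most $2ks<2/3$. All other coordinates have $\omega_j\le s$, so $\sum_j\sqrt{\omega_j}\ge1/(3\sqrt s)$. The uniform $\beta$ then gives
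$$F(\beta)\ge\frac1{9sd}\ge\frac{\kappa}{9ks}>\frac{\sqrt\kappa}3.\qquad∎$$

**Proof of Theorem 4.2, parts 2 and 3.** Fix $q\in\Delta^\star$ and $r\ge0$ with $r^\top q>0$. Put $\omega_j=r(j)q(j)/r^\top q$, and take $\beta$ from Lemma B.2.

By Lemma B.1, $(q,0)$ belongs to the set whose barycenter is the current anchor $\beta$. Cauchy–Schwarz and Proposition 3.1 give
$$F(\beta)\le\Big(\sum_j\frac{r(j)z_\beta(j)}{r^\top q}\Big)\Big(\sum_j\beta_j\frac{q(j)}{z_\beta(j)}\Big)\le(1+\eta)\frac{r^\top z_\beta}{r^\top q}.$$
Hence $r^\top z_\beta\ge\alpha_kr^\top q$. Since $z_\beta\in\widehat\Delta_t$, condition (1) proves part 2.

For part 3, let $q^\diamond$ attain $\rho$, and let $\beta$ be the point mass on the coordinate $\sigma$. Proposition 3.1, applied to $(q^\diamond,\rho)$, gives $\sigma_\beta\ge\rho/(1+\eta)$. Every $q\in\Delta(M)$ lies in $Q_t$, so $\widehat\Delta_t$ contains
$$\frac{z_\beta+\sigma_\beta q}{1+\sigma_\beta}\ \ge\ \frac{\rho}{1+\rho+\eta}\,q.\qquad∎$$

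### B.3 Violation Bounds

**Proof of Theorem 4.2, part 1.** Fix $i$ and define
$$Y_s=\begin{cases}\bar g_{s,i}^\top\widetilde q_s+\sigma_\beta L&\text{if anchor }\beta\text{ is drawn},\\ \bar g_{s,i}^\top\widetilde q_s&\text{if the optimistic component is drawn},\\0&\text{if the free component is drawn}.\end{cases}$$
Let $\mathbb E_s$ denote expectation given the history just before the draw. The free component costs at most $L$, and $p''\le\sum_\beta p_\beta\sigma_\beta$. Therefore $\bar g_{s,i}^\top q_s\le\mathbb E_sY_s$. Since $Y_s\in[-L,2L]$, the Azuma–Hoeffding inequality gives
$$\sum_{s\le t}\bar g_{s,i}^\top q_s\le\sum_{s\le t}Y_s+3L\sqrt{t\iota/2}.\tag{4}$$

*Optimistic component.* Its observed costs sum to at most $3LW_t+L$, by the disabling rule. By (E4), it contributes at most $4LW_t$ to $\sum_{s\le t}Y_s$.

*Anchors.* Consider a phase with point $(z,\sigma)$, true occupancy measure $q=q^{P,\pi^z}$, and $n\ge1$ draws up to episode $t$. The last draw contributes at most $2L\le2\sqrt{ndL\iota}$.

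If $n\ge2$, let $I$ contain the first $n-1$ draws, and let $\underline g_i$ define the cut computed from them. At the last draw $s$, the anchor belongs to $H_s$. Since $\|\underline g_i\|_\infty\le1$, this implies $\underline g_i^\top z+\sigma L\le2L/T$. Together with (E3), we obtain
$$\sum_{s\in I}Y_s=(n-1)(\bar g_{I,i}^\top q+\sigma L)\le44\sqrt{ndL\iota}+(n-1)\big(\|q-z\|_1+2L/T\big).\tag{5}$$

Sum over the at most $J$ phases, using Cauchy–Schwarz and Lemma C.2. The anchors contribute at most
$$46\sqrt{JdLt\iota}+1.5LW_t+2L.$$

Finally, $L\le d\le N$ and $|X|\sqrt{|A|}\le2d$ give $LW_t\le24d\sqrt{NLt\iota}$. Substituting $J=6Nd\iota/\eta$ bounds (4) by $U_t$. ∎

**Proof of Theorem 4.1.** By (E1), the vector $\max\{-1,\widehat g_{t,i}-\epsilon_t\}$ lies between $\bar g_{t,i}-w_t$ and $\bar g_{t,i}$. Thus $\Delta^\star\subseteq O_t$. Moreover, whenever the optimistic component is drawn,
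$$[Y_s]^+\le w_s^\top\widetilde q_s+\|\widetilde q_s-z_s\|_1.$$
By (E2) and Lemma C.2, these terms sum to at most $2.5LW_t$. By (E4), the corresponding observed costs sum to less than $3LW_t$. The component is never disabled, so $\Delta^\star\subseteq\widehat\Delta_t$.

Jensen's inequality gives $[\bar g_{s,i}^\top q_s]^+\le\mathbb E_s\big[[Y_s]^+\big]$. Hence (4) also holds with positive parts. For an anchor, $Y_s$ is constant over the draws of a phase. The right side of (5) is nonnegative, so it also bounds $\sum_{s\in I}[Y_s]^+$. The preceding calculation now gives $\mathcal V_t\le U_t$. ∎

### B.4 Regret Bounds

**Proof of Theorem 4.3.** In each listed case, $\widehat\Delta_t$ covers $\mathcal C$ with ratio $\alpha$. Part 1 follows from (1) and Lemma C.2.

For part 2, we combine implicit exploration (Neu, 2015), upper occupancy bounds (Jin et al., 2020) and a fixed-share step (Herbster and Warmuth, 1998). Set $\gamma=\sqrt{SL\iota/(dT)}$. We may assume $\gamma\le1$ and $d\iota\le T$, since otherwise the claimed bound exceeds $LT$.

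*The agent.* Define
$$D_t=\{y\ge0:y\le\widehat q\text{ for some }\widehat q\in\widehat\Delta_t\}.$$
This compact convex set contains $\alpha\mathcal C$ and a strictly positive vector. Let $\mathrm{KL}$ be the unnormalized relative entropy, and let $v_1(j)=1/(dT)$. The agent computes
$$y_t=\arg\min_{y\in D_t}\mathrm{KL}(y\|v_t)$$
and selects any $\widehat q_t=\sum_cp_cz_c\ge y_t$ in $\widehat\Delta_t$. Put
$$\bar u_t(x,a)=\sum_cp_c\big(z_c(x)+w_t^\top z_c+2L/T\big)\pi^{z_c}(a|x).$$
With $\ell_t=1-r_t$ and visit indicators $\mathbb I_t$, the agent updates
$$\widehat\ell_t(j)=\frac{\ell_t(j)\mathbb I_t(j)}{\bar u_t(j)+\gamma},\qquad\widehat r_t=1-\widehat\ell_t,\qquad v_{t+1}(j)=y_t(j)e^{\gamma\widehat r_t(j)}+\frac1{dT}.$$

*Estimation error.* Lemma C.2 gives $\bar u_t\ge q_t$, and clearly $\bar u_t\ge y_t$. Using $w_t\le2$, (E2) and Lemma C.2,
$$\sum_t\|\bar u_t-q_t\|_1\le|X|\sum_t\big(w_t^\top\widehat q_t+2L/T\big)=O(L|X|W_T).\tag{6}$$

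On a visit to $j$, the inequality $a/(1+a)\le\ln(1+a)$ gives
$$\gamma\widehat\ell_t(j)\le\ln\big(1+\gamma\ell_t(j)/\bar u_t(j)\big).$$
Hence $\mathbb E_te^{\gamma\widehat\ell_t(j)}\le e^{\gamma\ell_t(j)}$ whenever $\bar u_t\ge q_t$, a condition determined before the draw. Apply Markov's inequality to the resulting supermartingale, stopped if this condition fails. For all pairs $j$ and intervals $I$, we get
$$\sum_{t\in I}\big(\widehat\ell_t(j)-\ell_t(j)\big)\le\iota/\gamma.\tag{7}$$

Also, $\widehat\ell_t^\top y_t\in[0,L]$ and $\mathbb E_t(\ell_t-\widehat\ell_t)^\top y_t\le\|\bar u_t-q_t\|_1+\gamma d$. By (6) and Azuma–Hoeffding,
$$\sum_t(\widehat r_t-r_t)^\top y_t=O(L|X|W_T+\gamma dT).\tag{8}$$

*Optimization error.* Write $y_t'=y_te^{\gamma\widehat r_t}$ coordinatewise. For $u\in D_t$,
$$\gamma\,\widehat r_t^\top(u-y_t)=\mathrm{KL}(u\|y_t)-\mathrm{KL}(u\|y_t')+\sum_jy_t(j)\big(e^{\gamma\widehat r_t(j)}-1-\gamma\widehat r_t(j)\big).$$
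Since $\gamma\widehat r_t\le1$ and $y_t(j)\widehat\ell_t(j)\le1$, the last sum is at most $\gamma^2(L+\|\widehat\ell_t\|_1)$. The Bregman projection inequality and the definition of $v_t$ give
$$\mathrm{KL}(u\|y_t)\le\mathrm{KL}(u\|v_t)=O(L\iota),\qquad \mathrm{KL}(u\|v_{t+1})\le\mathrm{KL}(u\|y_t')+1/T.$$

Take a sequence $u_t\in\alpha\mathcal C$ with at most $S$ constant pieces. Telescope on each piece. Use (7) both to bound $\sum_t\|\widehat\ell_t\|_1$ and to replace $\widehat r_t^\top u_t$ by $r_t^\top u_t$. This yields
$$\sum_t\big(r_t^\top u_t-\widehat r_t^\top y_t\big)=O(SL\iota/\gamma+\gamma dT+d\iota).$$
Add (8), use $r_t^\top y_t\le r_t^\top q_t+\|\widehat q_t-q_t\|_1$, and apply Lemma C.2. ∎

### B.5 Lower Bounds

Below, $\zeta_1,\dots,\zeta_T$ are independent with density $f(x)=2\cos^2(\pi x)$ on $[-1/2,1/2]$. They are drawn before play, so every realization defines an instance with deterministic costs.

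**Proof of Theorem 4.4.** Create two actions $(j,+)$ and $(j,-)$ for each point $j$ of the design. All remaining actions have reward $0$ and cost $-\rho$. There is at least one such action, so the Slater parameter is at least $\rho$.

Split time into at most $B$ consecutive blocks of length at most $\lceil T/B\rceil$. Draw independent uniform labels $\xi_b\in\{0,1\}$. In block $b$, set
$$r_t(j,\pm)=\mathbb I\{j\in E_b\},\qquad g_t(j,\pm)=\xi_b\lambda\big(\mathbb I\{j\in E_b\}-\theta\big)\pm\zeta_t.$$
The rewards do not depend on the labels.

If $\xi_b=0$, the uniform distribution on $E_b\times\{+,-\}$ is safe. Indeed, the terms $\pm\zeta_t$ cancel, and it puts mass at most $\theta$ on any other set of the design. It earns $1$ throughout block $b$. The dynamic optimum therefore has expectation at least $T/2$.

Let $x_t=r_t^\top q_t\in[0,1]$. Let $x_t^0$ and $x_t^1$ be its expectations given that the current label is $0$ and $1$, respectively. Since $\zeta_t$ is centered and independent of $q_t$,
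$$\mathbb E[g_t^\top q_t]\ge\tfrac\lambda2(x_t^1-\theta)-\rho.$$
Summing gives
$$\sum_tx_t^1\le\theta T+\tfrac2\lambda\big(\rho T+\mathbb E[V_T]\big).$$

Fewer than $T/B$ earlier observations depend on the current label. Condition on the other labels and on the algorithm's randomness. By Lemma C.3, the two densities $p_0,p_1$ of the history satisfy
$$\int(\sqrt{p_0}-\sqrt{p_1})^2\le\pi^2\lambda^2T/B\le\theta.$$
The inequality $p_0\le2p_1+2(\sqrt{p_0}-\sqrt{p_1})^2$ now gives $x_t^0\le2x_t^1+2\theta$. Hence
$$\mathbb E\sum_tx_t\le\tfrac52\theta T+\tfrac3\lambda\big(\rho T+\mathbb E[V_T]\big).$$

Consequently,
$$\mathbb E\Big[\alpha\text{-}R_T^T(\Delta^\star)+\tfrac3\lambda V_T\Big]\ge\Big(\frac\alpha2-\frac{5\theta}2-\frac{3\rho}\lambda\Big)T\ge\frac{\alpha T}4.$$
Some realization of $(\xi,\zeta)$ satisfies the same inequality. On that instance, one of the two terms has expectation at least $\alpha T/8$. ∎

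**Proof of Theorem 4.5.** *Upper bounds.* Apply Theorems 4.2 and 4.3 with $\delta=1/T$. For $k=\eta=1$, the ratio is at least
$$\max\{\rho/3,\ 1/(9\sqrt d)\}\ge(\rho+d^{-1/2})/12.$$

Given $0<\alpha\le1/2$, take $\eta=1/3$ and $k=\lceil48\alpha^2d\rceil$. If $k\ge2d$, then $\kappa\ge2/3$. Otherwise, $\kappa\ge k/(3d)\ge16\alpha^2$. In both cases, $\alpha_k\ge\alpha$.

If $\alpha=O(d^{-1/2})$, then $k=O(1)$ and $N$ is polynomial in $d$. If $\alpha\ge d^{-1/2}$, then
$$\ln N=O\big(k\ln(e(d+k)/k)\big)=O\big(\alpha^2d\ln(1/\alpha)\big).$$
In part 3, this exponent also absorbs the polynomial factors of $U_T$.

*Lower bounds in parts 1 and 2.* Suppose $\alpha$ is attainable with constants $C,c$, and set $l=\lceil(2C+2)/c\rceil$. Since $\alpha\le1$, it suffices to consider large $d$. Let $p$ be the largest prime with $2p^2+1\le d$. Bertrand's postulate gives $d\le8p^2$.

Use the design of Lemma C.4(1), with $\theta=l/p$ and $B=p^{l+1}$. For $T=\lfloor p^l/4\rfloor$, we have $\lambda=1/2$. If $\alpha\ge10l/p+24\rho$, Theorem 4.4 implies
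$$C(d+1)^CT^{1-c}\ge\alpha T/48\ge T/(5p).$$
This requires $T^c=O(p^{2C+1})$, whereas $T^c=\Omega(p^{2C+2})$. Thus $\alpha<10l/p+24\rho$ for large $d$.

*Lower bound in part 3.* Use Lemma C.4(2) with $Q=\lceil30/\alpha\rceil$ and $s=\lfloor(d-1)/(2Q)\rfloor$. Then $\alpha/11\le\theta\le\alpha/10$ and $B=e^{\Omega(\alpha^2d)}$. Theorem 4.4 gives violation at least
$$\min\big\{\alpha T/48,\ (\alpha/96)\sqrt{\theta BT}\big\}.$$
For large $C_0$, the exponential absorbs the factor $\alpha\sqrt\theta/96$. ∎

At $\rho=0$, these lower bounds also hold with $|A|=2$. Replace the single choice by a deterministic binary tree with rewards and costs only at the last step. This changes $d$ by a constant factor.

**Proof of Theorem 4.6.** *Part 1.* Put $\sigma=a/(1-a)\in[\rho,1]$. In episode $t$, actions in $E_t$ cost $1$ and all others cost $-\sigma$. One action lies outside the design, so the Slater parameter is at least $\rho$. The agent maximizes the mass $x_t$ on $E_t$ and pays $(1+\sigma)(x_t-a)$.

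Consider the modified instance in which all costs equal $-\sigma$ from episode $t$ onward. There the uniform distribution on $E_t$ is safe, because $\theta\le a$. The set $\widehat\Delta_t$ has the same law in both instances. Hence $\mathbb E[x_t]\ge\alpha(1-1/T)$, and summing proves the claim.

*Part 2.* Let $B=\lceil T^{1/3}\rceil$ and $\lambda=1/(8B)$. For $b=0,\dots,B$, put $\sigma_b=1/2-b\lambda$ and $a_b=\sigma_b/(1+\sigma_b)$. Split time into at most $B$ consecutive blocks of length at most $\lceil T/B\rceil$. In block $b\ge1$, the three actions cost
$$1,\qquad-\sigma_b+\zeta_t,\qquad-\sigma_b-\zeta_t.$$
The agent maximizes the mass $x_t$ on the first action. Its expected cost is $(1+\sigma_b)\,\mathbb E[x_t-a_b]$.

Fix $t$ in block $b$. If the margin stopped decreasing at $\sigma_b$, the equal mixture of the last two actions would give $\rho\ge\sigma_b$. That instance agrees with ours so far, so $\Pr(x_t<a_b)\le1/T$.

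Now compare with the instance whose margin stops at $\sigma_{b-1}$. By Lemma C.3, the histories have total variation distance at most $\pi\lambda\sqrt{T/B}\le\pi/8$. Thus
$$\Pr(x_t\ge a_{b-1})\ge1-1/T-\pi/8\ge1/2.$$

We have $(1+\sigma_b)(a_{b-1}-a_b)\ge2\lambda/3$ and $(1+\sigma_b)a_b\le1/2$. Each episode therefore has expected cost at least $\lambda/3-1/(2T)$. Sum over $t$, use $B\le2T^{1/3}$, and fix a realization of $\zeta$. ∎

## C Technical Lemmas

**Lemma C.1.** *With probability at least $1-11mdT^2e^{-\iota}$, the following hold for all $t$ and $i$.*

- **(E1)** $P\in\mathcal P_t$. *Under stochastic constraints, also $|\widehat g_{t,i}-\bar g_{t,i}|\le\epsilon_t$.*
- **(E2)** *Both $\sum_{s\le t}w_s^\top q_s$ and $\sum_{s\le t}w_s^\top\widetilde q_s$ are at most $W_t$.*
- **(E3)** *Let $I$ be the first $n$ draws of a phase with true occupancy measure $q$, and put $\bar g_{I,i}=\frac1n\sum_{s\in I}\bar g_{s,i}$. The cut computed from $I$ satisfies*
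$$\underline g_i\le\bar g_{I,i},\qquad n(\bar g_{I,i}-\underline g_i)^\top q\le44\sqrt{ndL\iota}.$$
- **(E4)** *Over the episodes $s\le t$ in which the optimistic component is drawn, the observed costs and the values $\bar g_{s,i}^\top\widetilde q_s$ have sums differing by at most $L\sqrt{2t\iota}\le W_t/8$.*

**Proof.** For (E1), an empirical distribution of $n$ samples on $l$ points has $\ell_1$ error above $\epsilon$ with probability at most $2^le^{-n\epsilon^2/2}$. This is Hoeffding's inequality with a union bound over subsets. Apply it to each pair and sample size, and apply Hoeffding's inequality to the costs.

For (E2), the sum of $w_s$ over the pairs actually visited up to episode $t$ is at most
$$10\sum_h\sum_{x\in X_h,\,a}\sqrt{|X_{h+1}|\,\iota\,n_{t+1}(x,a)}\le10|X|\sqrt{|A|t\iota}.$$
Each episode contributes a number in $[0,2L]$. Azuma–Hoeffding, applied before or after the component is drawn, adds at most $L\sqrt{2t\iota}$. Statement (E4) also follows from Azuma–Hoeffding.

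For (E3), identify a phase by the episode of its first draw, and condition on the history up to that draw. Fix $n$ and a pair $j$. Write $p=q(j)$ and $\nu=\nu(j)$. The sums
$$\sum_{s\in I}\big(\mathbb I_s(j)g_{s,i}(j)-p\,\bar g_{s,i}(j)\big),\qquad\sum_{s\in I}\big(\mathbb I_s(j)-p\big)$$
are martingale sums, padded with zeros if the phase ends early. Their increments are bounded by $2$, and their total conditional variances are at most $np$. By Freedman's inequality, each has absolute value at most
$$\Lambda=\sqrt{2np\iota}+4\iota/3,$$
except with probability $2e^{-\iota}$. It follows that
$$\nu\,|\widehat g_i(j)-\bar g_{I,i}(j)|\le2\Lambda,\qquad\nu\ge np/2-7\iota/3.$$

If $\nu\ge\iota$, then $np\le7\nu$ and $2\Lambda/\nu\le11\sqrt{\iota/\nu}$. If $\nu<\iota$, the confidence width in (2) exceeds $2$. In both cases,
$$0\le\bar g_{I,i}(j)-\underline g_i(j)\le\min\Big\{2,\ 22\sqrt{\iota/\max\{1,\nu\}}\Big\}.$$

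If $np\ge10\iota$, then $\nu\ge np/4$, so $np$ times this error is at most $44\sqrt{np\iota}$. Otherwise it is at most $2np\le44\sqrt{np\iota}$. Sum over $j$, using $\sum_j\sqrt{q(j)}\le\sqrt{dL}$.

The union bound involves at most $dT+2mdT+2T+2mT+2(m+1)dT^2\le11mdT^2$ events of probability at most $e^{-\iota}$. ∎

**Lemma C.2.** *Suppose $P\in\mathcal P_t$. Let $z\in(1-1/T)Q_t+\Omega/T$ and $q=q^{P,\pi^z}$. On each layer, the $\ell_1$ distance between $z$ and $q$ is at most*
$$\min\{w_t^\top q,\ w_t^\top z\}+2L/T.$$
*Consequently, on the event of Lemma C.1, both $\sum_{s\le t}\|z_s-\widetilde q_s\|_1$ and $\sum_{s\le t}\|\widehat q_s-q_s\|_1$ are at most $1.5LW_t$.*

**Proof.** Write $z=(1-1/T)q^{P',\pi'}+\omega/T$, with $P'\in\mathcal P_t$ and $\omega\in\Omega$. Let $z^h$ and $q^h$ be the restrictions to layer $h$, and put $e_h=\|z^h-q^h\|_1$. Both vectors use the policy $\pi^z$, so $e_h$ equals the distance between their state marginals. In particular, $e_0=0$.

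The state marginal of $z$ on layer $h+1$ is within $2/T$ of $z^hP'$ in $\ell_1$. That of $q$ equals $q^hP$. Moreover,
$$z^hP'-q^hP=(z^h-q^h)P'+q^h(P'-P)=(z^h-q^h)P+z^h(P'-P).$$
Transition kernels do not increase $\ell_1$ distances, and the rows of $P'-P$ have norm at most $w_t$. Summing the two resulting recursions over the layers proves the first claim.

Every component offered in episode $s$ lies in $(1-1/T)Q_s+\Omega/T$. By (E2) and the triangle inequality, both sums are at most $LW_t+2L^2\le1.5LW_t$. ∎

**Lemma C.3.** *Suppose two adaptive experiments differ in at most $n$ specified observations. Given the past, each of these has either the same law in both experiments, or laws that are translates of $f$ at distance at most $\lambda$. Then the densities of the histories satisfy*
$$\int(\sqrt{p_0}-\sqrt{p_1})^2\le\pi^2\lambda^2n,$$
*and their total variation distance is at most $\pi\lambda\sqrt n$.*

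**Proof.** The function $\sqrt f$ is absolutely continuous on $\mathbb R$, with $\|(\sqrt f)'\|_2=\pi$. A translation by $\lambda$ thus changes it by at most $\pi\lambda$ in $L^2$. Each differing observation has conditional Hellinger affinity at least $1-\pi^2\lambda^2/2$. Integrating out the observations from last to first gives
$$\int\sqrt{p_0p_1}\ge1-n\pi^2\lambda^2/2.$$
This is the first claim, and the second follows by Cauchy–Schwarz. ∎

The last lemma records the Reed–Solomon and Gilbert–Varshamov constructions.

**Lemma C.4.**

1. *For a prime $p$ and an integer $1\le l<p$, there is an $(l/p)$-design of $p^{l+1}$ sets on $p^2$ points.*
2. *For integers $Q\ge4$ and $s\ge1$, there is a $(3/Q)$-design of at least $e^{s/Q}$ sets on $Qs$ points.*

**Proof.** For part 1, take the graphs of all polynomials of degree at most $l$ over $\mathbb F_p$. Two distinct graphs share at most $l$ points.

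For part 2, identify each word in $[Q]^s$ with its graph. By the Chernoff bound, at most an $e^{-s/Q}$ fraction of the words agree with a given word in more than $3s/Q$ positions. Greedy selection therefore yields at least $e^{s/Q}$ words. ∎
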